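# A Harmonic Mean Proof of the Concentration of Measure Inequalities for Compressive Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sanandaji, Vincent, and Wakin bounded the upper and lower tails of the energy of a fixed signal measured by a Gaussian Toeplitz matrix. Their bounds involve two different spectral quantities and were obtained by two separate computations. We derive both from one computation, using the fact that a harmonic mean lies between the minimum and the arithmetic mean. The minimum gives the upper tail and the arithmetic mean gives the lower tail. The proof is self-contained, reproduces the upper bound exactly, and sharpens the lower bound.

## I. INTRODUCTION

A linear system is often probed by driving it with noise and recording a short stretch of its output. In Compressive Sensing (CS), this record is shorter than the impulse response, and one needs to know how reliably it reflects the energy of that response. Concentration of measure inequalities answer this question. For Gaussian inputs, explicit inequalities were established by Sanandaji, Vincent, and Wakin [1]. This paper gives a simpler proof of their main theorem.

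### A. Compressive Toeplitz Matrices

Fix a nonzero $a\in\mathbb R^n$, and let $x_1,\dots,x_{n+d-1}$ be independent standard Gaussian random variables. Let $X$ be the $d\times n$ Toeplitz matrix with entries $X_{kj}=x_{n+k-j}$. The measurements $y=Xa$ are

$$y_k=\sum_{j=1}^n a_j\,x_{n+k-j},\qquad k=1,\dots,d. \tag{1}$$

The compressive case is $d<n$, although the proof does not need this restriction.

### B. Related Results

Xiang et al. [3] used concentration of Lipschitz functions to study Gaussian convolutions, for deviations above a positive threshold. The inequalities of [1] cover every relative deviation $\epsilon\in(0,1)$. They are proved by Chernoff's method, with a different logarithmic estimate for each tail. The journal version [2] keeps that proof.

The theorem can also be viewed as a statement about weighted sums of chi-square variables. Laurent and Massart [4, Lemma 1] give a short proof of a lower tail bound for such sums that implies the one in [1]. Their upper tail bound does not imply the one in [1]. The simplest earlier route that we know therefore joins their lower tail argument to the upper tail argument of [1]. Section IV compares our proof with this combination.

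### C. Main Result

Let $P$ be the $d\times d$ matrix with entries $P_{k\ell}=\mathcal R_a(|k-\ell|)$, where $\mathcal R_a(\tau)=\sum_{i=1}^{n-\tau}a_ia_{i+\tau}$. Write $\lambda_1,\dots,\lambda_d$ for its eigenvalues, and set

$$\rho=\frac{\max_i\lambda_i}{\|a\|_2^2},\qquad \mu=\frac{\sum_i\lambda_i^2}{d\,\|a\|_2^4}.$$

*Theorem 1 ([1, Theorem 1]):* For every $\epsilon\in(0,1)$,

$$\mathbf P\left\{\|y\|_2^2>d\|a\|_2^2(1+\epsilon)\right\}\le\left((1+\epsilon)e^{-\epsilon}\right)^{\frac d{2\rho}} \tag{2}$$

and

$$\mathbf P\left\{\|y\|_2^2<d\|a\|_2^2(1-\epsilon)\right\}\le\left(e^{\frac{-2\epsilon^3-\epsilon^2}{2(1+\epsilon)^2}}\right)^{\frac d{2\mu}}. \tag{3}$$

We obtain Theorem 1 from a stronger statement in which the two tails have the same form.

*Theorem 2:* For $r>1$, let $\nu=\rho$ and let $\mathcal E$ be the event $\|y\|_2^2\ge rd\|a\|_2^2$. For $0<r<1$, let $\nu=\mu$ and let $\mathcal E$ be the event $\|y\|_2^2\le rd\|a\|_2^2$. In both cases,

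$$\mathbf P\{\mathcal E\}\le\left(re^{1-r}\right)^{\frac d{2\nu}}. \tag{4}$$

### D. Organization

Section II proves both theorems, and Section III specializes them to sparse signals. Section IV compares the proof with its predecessors and credits its ingredients. Section V concludes.

## II. PROOF OF MAIN RESULT

Rescaling $a$ changes neither the events nor $\rho$ and $\mu$, so we take $\|a\|_2=1$. The first step is the usual diagonalization.

*Lemma 1:* The $\lambda_i$ are nonnegative and sum to $d$. Moreover, $\|y\|_2^2$ has the same distribution as $\sum_i\lambda_ig_i^2$, where $g_1,\dots,g_d$ are independent standard Gaussian random variables.

*Proof:* See the Appendix. ∎

The next lemma is the only estimate we make on the eigenvalues.

*Lemma 2:* The function $S(u)=\sum_i\dfrac{\lambda_i}{1-u\lambda_i}$ satisfies

$$S(u)\le\frac d{1-u\rho}\quad\text{for }0\le u<\frac1\rho,\qquad\qquad S(u)\ge\frac d{1-u\mu}\quad\text{for }u\le0 .$$

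*Proof:* The ratio $d/S(u)$ is the harmonic mean of the positive numbers $1-u\lambda_i$ with weights $\lambda_i/d$. It is at least their minimum, which is $1-u\rho$ when $u\ge0$. It is at most their arithmetic mean with the same weights, which is $1-u\mu$. ∎

*Proof of Theorem 2:* Define $t$ by $1-t\nu=1/r$. Then $t$ has the sign of $r-1$, and $t<1/\rho$. In both cases $\mathcal E$ is the event $t\|y\|_2^2\ge trd$.

The Gaussian integral gives $\mathbf E[e^{cg_i^2/2}]=(1-c)^{-1/2}$ for $c<1$. Hence, by Lemmas 1 and 2,

$$2\log\mathbf E\left[e^{t\|y\|_2^2/2}\right]=-\sum_i\log(1-t\lambda_i)=\int_0^tS(u)\,\mathrm du\le\int_0^t\frac{d}{1-u\nu}\,\mathrm du=\frac d\nu\log r. \tag{5}$$

For $t<0$, the inequality between the integrands and the direction of integration are both reversed, so (5) holds for either sign of $t$. Since $tr=(r-1)/\nu$, Markov's inequality gives

$$\mathbf P\{\mathcal E\}\le e^{-trd/2}\,r^{\frac d{2\nu}}=\left(re^{1-r}\right)^{\frac d{2\nu}}.\qquad ∎$$

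*Proof of Theorem 1:* Taking $r=1+\epsilon$ in (4) gives (2). Taking $r=1-\epsilon$ gives (3), because

$$\epsilon+\log(1-\epsilon)=-\sum_{k\ge2}\frac{\epsilon^k}{k}<-\frac{\epsilon^2}2<-\frac{\epsilon^2}2\cdot\frac{1+2\epsilon}{(1+\epsilon)^2}.\qquad ∎ \tag{6}$$

*Remark 1:* The parameter $t$ need not be guessed. The optimal Chernoff parameter solves $S(t)=rd$. For the upper tail, this equation appears in [1, Claim 1], where it is set aside as hard to use. Replacing $S(t)$ by its bound from Lemma 2 turns the equation into $1-t\nu=1/r$.

## III. TAIL BOUNDS FOR SPARSE SIGNALS

Suppose that the unit vector $a$ has at most $s$ nonzero entries. Then $\mu\le\rho\le s$, as shown in [1]. Indeed, $\mu$ is a weighted average of the eigenvalues, and every absolute row sum of $P$ is at most $\|a\|_1^2\le s$. Since $re^{1-r}\le1$, Theorem 2 bounds either tail by

$$\left(re^{1-r}\right)^{\frac d{2s}}.$$

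This is the Chernoff bound for an unstructured Gaussian matrix, with $d$ replaced by $d/s$.

*Remark 2:* In particular, $\mathbf P\{\|y\|_2^2\le rd\}\le(er)^{d/(2s)}$ for $0<r<1$. This bound tends to zero with $r$, whereas the right side of (3) tends to $e^{-3d/(16\mu)}$ as $\epsilon\to1$.

## IV. COMPARISON WITH EARLIER PROOFS

### A. Related Work

Diagonalization, the Gaussian integral, and the exponential Markov inequality are standard, and we use them as in [4]. The function $re^{1-r}$ and the corresponding choice of $t$ are classical for equal weights; see, e.g., Dasgupta and Gupta [5]. Integrating a differential inequality for a moment generating function is familiar from Herbst's argument [6]. Lemma 2 can be read as the one-node case of the quadrature bounds for matrix inverses described by Golub and Meurant [7].

Inequality (5) compares $\|y\|_2^2$ with $\nu$ times a chi-square variable having $d/\nu$ degrees of freedom. Both comparison variables have been used before. For $\nu=\mu$, it is Satterthwaite's approximation [8]. Bailly et al. [9] bound the error of that approximation, and they also write its scale as a weighted mean with the weights of Lemma 2. For $\nu=\rho$, it is the extremal gamma variable that Hallman [10] obtains by majorization, for deviations beyond a threshold.

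Our contribution is to derive both tails of Theorem 1 from the two sides of a single comparison of means. We do not know an earlier source for this argument, or for the case $r<1$ of (4).

### B. What Is Simplified

After diagonalization, the earlier route of Section I-B starts from the same quantity as ours, namely $e^{-trd/2}\prod_i(1-t\lambda_i)^{-1/2}$. It then splits into two computations.

1. For the upper tail, it takes $t=\epsilon/((1+\epsilon)\rho)$, applies $\log(1-c_1c_2)\ge c_2\log(1-c_1)$ to every factor, and sums using the trace of $P$.
2. For the lower tail, it applies $\log(1+c)\ge c-c^2/2$ to every factor, sums the linear and quadratic terms, and minimizes the resulting quadratic in $t$.

Section II replaces both computations by the single line (5). The table summarizes the difference.

| | Proof in [1] | Upper tail of [1] with lower tail of [4] | Section II |
|---|---|---|---|
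| Chernoff computations | two | two | one |
| Estimates on the eigenvalues | two logarithmic inequalities | two logarithmic inequalities | minimum ≤ harmonic mean ≤ arithmetic mean |
| Lower tail base, raised to the power $d/(2\mu)$ | $e^{\frac{-2\epsilon^3-\epsilon^2}{2(1+\epsilon)^2}}$ | $e^{-\epsilon^2/2}$ | $(1-\epsilon)e^{\epsilon}$ |

By (6), the entries of the last row decrease strictly from left to right. The proof of Theorem 2 uses no series expansion. The expansion in (6) serves only to weaken (4) to the published form (3).

## V. CONCLUSION

Both concentration inequalities of [1] follow from bounding one harmonic mean and integrating. The argument also explains why two spectral quantities appear: $\rho$ comes from the minimum of the numbers being averaged, and $\mu$ comes from their arithmetic mean. Each tail then obeys the ordinary chi-square Chernoff bound, with $d/\rho$ degrees of freedom above the mean and $d/\mu$ below it.

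## APPENDIX

### Proof of Lemma 1

By (1), $y$ is a zero mean Gaussian vector with

$$\mathbf E[y_ky_\ell]=\sum_{i,j:\ k-i=\ell-j}a_ia_j=\mathcal R_a(|k-\ell|).$$

Thus $P$ is its covariance matrix. It is therefore positive semidefinite, and its trace is $d\,\mathcal R_a(0)=d$. Write $P=U\Lambda U'$ with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$. Then $y$ has the same distribution as $U\Lambda^{1/2}g$, whose squared norm is $\sum_i\lambda_ig_i^2$. ∎
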